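\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\crit}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\begin{document}

\title[Simple controllers for passive networks]{Simple controllers for passive networks: A substitution principle and sharp suboptimality bounds}
\author{Claude}
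\date{Autonomous unpublished manuscript}

\begin{abstract}
Pates showed that a standard pair of $H_2$ and $H_\infty$ problems have simple analytical solutions when the process is a lossless network. We strengthen this result in two directions, for networks with strictly proper transfer functions. First, take a standard finite-dimensional linear control problem, and replace each of its integrators, including those in the weights, with a copy of one lossless multiport. We prove that any family of bounds on $H_\infty$ norms, $H_2$ norms, or other integrals of convex functions of the closed loop singular values can be met in the new problem if and only if, after a fixed rescaling, it can be met in the old one. The same replacement turns old solutions into new ones. This gives the exact trade-off between $H_2$ performance and coprime factor robustness for lossless networks. Second, we allow arbitrary resistive losses in the problems studied by Pates. His $H_2$ controller stays within a factor $\sqrt2$ of optimal, and is optimal only in the lossless case. In the $H_\infty$ problem, one of the static gains $0$ and $\sqrt2I$ is within a factor $\sqrt3$ of optimal. The first constant is sharp for that controller, and the second is sharp among all static gains.
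\end{abstract}

\maketitle

\section{Introduction}

When a network turns out to have a simple optimal controller, is this a property of the network or an accident of the cost function? The distinction matters in practice. A design usually has to meet several specifications at once, and the model on which it is based is never exactly lossless. A structured controller is of most use if its structure survives both complications.

Our starting point is the work of Pates \cite{Pat22} on networks of resistors (R), inductors (L), capacitors (C) and transformers (T). He considers the problem of attenuating actuator and sensor noise at the ports of a network with strictly proper transfer function $G$ (Problem~\ref{prob:2} below). For LCT networks, \cite[Theorem 4]{Pat22} shows that
\begin{equation}\label{eq:pates}
K=G(I+2G)^{-1}\qquad\text{and}\qquad K=\sqrt2I
\end{equation}
are optimal in the $H_2$ and $H_\infty$ norms respectively. The first is a copy of the network with a resistor on every port, and the second needs only the resistors. Lindberg and Pates \cite{LP23a} interpret the optimal values as fundamental limitations for power systems, and in \cite{LP23b} they treat an $H_2$ problem for uniformly damped mass-spring systems. For networks with one kind of reactive element, a different $H_\infty$ problem is solved in \cite{PBR19} and \cite[Theorem 5]{Pat22}. For general port-Hamiltonian systems, structured controllers can be obtained by adapting the weights to the dissipation in the process \cite{BK22}.

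The proof that \eqref{eq:pates} is optimal solves a Riccati equation by inspection. It therefore does not extend to problems that are not governed by a Riccati equation, such as those with several objectives, or to networks with arbitrarily placed resistors. We address both cases.

Observe that \eqref{eq:pates} is obtained from $1/(s+2)$ and $\sqrt2$, the optimal controllers for an integrator, by writing $G$ in place of $1/s$. Theorem~\ref{thm:1} shows that this is an instance of a general principle. Suppose that the process and the weights are built from copies of one lossless network, interconnected through scalar gains. Then for every stabilising controller there is another, built from copies of the same network, that is at least as good in every weighted $H_2$ norm, every weighted $H_\infty$ norm, and a whole class of further criteria simultaneously. It can be designed as if the network were an integrator. As an application, Corollary~\ref{cor:1} gives the least $H_2$ cost that is compatible with a prescribed coprime factor robustness margin, for lossless networks with any number of ports and states.

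We then return to the problem from \cite{Pat22} and drop the assumption that the network is lossless. Theorem~\ref{thm:2} shows that the $H_2$ norm achieved by the first controller in \eqref{eq:pates} exceeds the optimum by a factor of at most $\sqrt2$. The bound decreases to $1$ with the fraction of energy that the network dissipates, so it contains the $H_2$ case of \cite[Theorem 4]{Pat22}. Theorem~\ref{thm:3} shows that the worst case price of static control in the $H_\infty$ problem is exactly $\sqrt3$.

Several of the ingredients have a long history. Replacing the frequency variable with a \emph{scalar} transfer function is classical in filter design, where Mullis and Roberts \cite{MR76} found invariants of lossless substitutions, and it underlies the generalised frequency variables of \cite{HTI14}. Lemma~\ref{lem:sub} combines the ideas of von Neumann's inequality and Littlewood's subordination principle. The map in Lemma~\ref{lem:avg} is a multiport, state-space version of the Aleksandrov operator \cite{CMR06}, and Lemma~\ref{lem:kernel} is a form of Aleksandrov's disintegration theorem, of which matrix versions are given in \cite{Mar11,LT18}. Averaging a Youla parameter to obtain a structured controller is familiar from spatially invariant systems \cite{BPD02}, although our average is not taken over a symmetry group. To our knowledge, the control results themselves are new.

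Section~\ref{sec:sub} develops the substitution, together with a map that reverses it for lossless networks. Section~\ref{sec:control} applies these tools to control problems, first without and then with resistors.

\section{Notation}

The conjugate transpose, the induced 2-norm, the Frobenius norm and the singular values of a matrix $M$ are written $M^*$, $\norm{M}$, $\norm{M}_F$ and $\sigma_i(M)$. The symbols $\succ$ and $\succeq$ refer to the usual order on Hermitian matrices, $\otimes$ is the Kronecker product, and $x_+=\max\{x,0\}$. Transfer functions, including those of controllers, are real, rational and proper. They are stable if they have no poles in the closed right half plane. A controller $K$ acts through $u=-Ky$, and is stabilising if the closed loop state matrix is Hurwitz.

For a function $h$ on the imaginary axis we write $\avg{h}=\frac1{2\pi}\int_{\R}h(j\omega)\,d\omega$. If $h$ is analytic on the closed right half plane and $c\in\R$, then integration around a large semicircle gives
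\begin{equation}\label{eq:semi}
h(s)=c/s+O(\abs{s}^{-2})\quad\Longrightarrow\quad\avg{\re h}=c/2 .
\end{equation}

Let $\Phi$ be the set of convex functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Such functions are continuous and non-decreasing, and we extend them to even convex functions on $\R$. For stable $T$, define
\[
J_\varphi(T)=\Big\langle\sum_i\varphi(\sigma_i(T))\Big\rangle\in[0,\infty].
\]
The choice $\varphi(\sigma)=\sigma^2$ gives $\norm{T}_{H_2}^2$, and $\varphi(\sigma)=(\sigma-\gamma)_+$ measures the total excess of the gains over a level $\gamma$. As usual, $\norm{T}_{H_\infty}=\sup_\omega\norm{T(j\omega)}$. The Hermitian dilation of a matrix $M$ satisfies
\begin{equation}\label{eq:dil}
\widehat M=\mat{0&M\\M^*&0},\qquad\Vert\widehat M\Vert=\norm{M},\qquad\tr\varphi(\widehat M)=2\sum_i\varphi(\sigma_i(M)).
\end{equation}

\section{Substituting Networks for Integrators}\label{sec:sub}

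This section contains the analytic part of the paper. Only Lemmas~\ref{lem:stab}, \ref{lem:sub} and~\ref{lem:avg} are used later.

\subsection{Preliminaries on Network Models}

By a \emph{passive network} we mean a state-space model with transfer function
\begin{equation}\label{eq:net}
G(s)=B\T(sI-A)^{-1}B,\qquad A+A\T\preceq0,\qquad A-BB\T\text{ Hurwitz},
\end{equation}
where $A\in\R^{n\times n}$ and $0\ne B\in\R^{n\times m}$. It is a \emph{lossless network} if $A=-A\T$. Throughout,
\[
\beta=\tr(B\T B).
\]
The integrator $1/s$ is the lossless network with $A=0$ and $B=\beta=1$.

Every RLCT network without a direct term has a realisation with $C=B\T$ and $A+A\T\preceq0$, and for LCT networks one can take $A=-A\T$ \cite[Theorems 1 and 2]{Pat22}. The last condition in \eqref{eq:net} holds whenever this realisation can be stabilised by some controller, as the next proof shows. Reciprocity is never used, so gyrators are also allowed.

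Given a system $f$ with realisation $(a,b,c,d)$, let $f[G]$ be the system with realisation
\begin{equation}\label{eq:subs}
\left(I\otimes A+a\otimes BB\T,\;\;b\otimes B,\;\;c\otimes B\T,\;\;d\otimes I_m\right).
\end{equation}
In a block diagram of $f$, each integrator becomes a copy of the network, and each scalar signal becomes an $m$-vector. The transfer function is
\begin{equation}\label{eq:subtf}
f[G]=d\otimes I+(c\otimes I)(I-a\otimes G)^{-1}(b\otimes G).
\end{equation}
For large $\abs s$ this equals $d\otimes I+\sum_{i\ge0}ca^ib\otimes G(s)^{i+1}$. Hence it depends only on the transfer function of $f$, and the substitution respects sums and products.

\begin{lemma}\label{lem:stab}
If $G$ is a passive network and $a$ is Hurwitz, then $I\otimes A+a\otimes BB\T$ is Hurwitz.
\end{lemma}

\begin{proof}
After triangularising $a$, it suffices to consider $A+\lambda BB\T$ with $\re\lambda<0$. Suppose that $(A+\lambda BB\T)x=sx$ with $x\neq0$ and $\re s\ge0$. Then
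\[
0\le\re s\,\norm x^2\le\re\lambda\,\Vert B\T x\Vert^2,
\]
so $B\T x=0$ and $Ax=sx$. Thus $(B\T,A)$ is not detectable, which contradicts \eqref{eq:net}.
\end{proof}

\subsection{From Integrators to Passive Networks}

We next show that the frequency response of $f[G]$ is an average of that of $f$. For $\epsilon>0$ and $\omega,\nu\in\R$, put
\[
R=B\T\left((\epsilon+j\omega)I-A-j\nu BB\T\right)^{-1}B,\qquad W_\epsilon(\omega,\nu)=\frac{R+R^*}{2\pi}.
\]
An orthogonal change of port coordinates, which affects no singular values, brings $B$ to the form $\mat{B_0&0}$, where $B_0$ has full column rank. We use this to deal with rank deficient $B$.

\begin{lemma}\label{lem:kernel}
For a passive network,
\begin{equation}\label{eq:marg}
W_\epsilon\succeq0,\qquad\int_\R W_\epsilon\,d\omega=B\T B,\qquad\int_\R W_\epsilon\,d\nu\preceq I.
\end{equation}
If $B$ has full column rank, then for every stable $f$,
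\begin{equation}\label{eq:poisson}
f[G](\epsilon+j\omega)=\int_\R f(j\nu)\otimes W_\epsilon(\omega,\nu)\,d\nu .
\end{equation}
\end{lemma}

\begin{proof}
The matrix inverted in $R$ has a positive definite Hermitian part, and so does its inverse. Hence $W_\epsilon\succeq0$.

Let $Z+Z^*\succ0$, and let $f=(a,b,c,d)$ with $a$ Hurwitz. The function
\[
F(\lambda)=f(\lambda)\otimes\left((Z-\lambda I)^{-1}+(Z^*+\lambda I)^{-1}\right)
\]
is $O(\abs\lambda^{-2})$, and its only singularities in the closed right half plane are eigenvalues of $Z$. Closing the contour to the right gives
\begin{equation}\label{eq:cauchy}
\begin{aligned}
\frac1{2\pi}\int_\R F(j\nu)\,d\nu&=\frac1{2\pi j}\oint f(\lambda)\otimes(\lambda I-Z)^{-1}d\lambda\\
&=d\otimes I+(c\otimes I)(I\otimes Z-a\otimes I)^{-1}(b\otimes I),
\end{aligned}
\end{equation}
where the closed contour encircles these eigenvalues anticlockwise. Taking $f=1$ and $Z=\epsilon I-A-j\nu BB\T$, with $-\omega$ as the variable of integration, proves the second claim in \eqref{eq:marg}.

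If $B$ has full column rank, then $G(\epsilon+j\omega)$ has a positive definite Hermitian part. With $Z=G(\epsilon+j\omega)^{-1}$ we have $R=(Z-j\nu I)^{-1}$, so \eqref{eq:cauchy} and \eqref{eq:subtf} give \eqref{eq:poisson}. The case $f=1$ reads $\int W_\epsilon\,d\nu=I$. For $B=\mat{B_0&0}$ this integral is therefore $\operatorname{diag}(I,0)\preceq I$.
\end{proof}

We also need a standard form of Jensen's inequality, cf.\ \cite{HP03}.

\begin{lemma}\label{lem:jensen}
Let $\Psi$ be a linear map from bounded continuous square matrix functions on $\R$ to square matrices. Suppose that $\Psi(I)=I$ and that $\Psi$ preserves positive semi-definiteness. If $H$ takes Hermitian values and $\varphi\in\Phi$, then
\[
\norm{\Psi(H)}\le\sup\norm{H}\qquad\text{and}\qquad\tr\varphi(\Psi(H))\le\tr\Psi(\varphi(H)).
\]
\end{lemma}

\begin{proof}
For the first claim, apply $\Psi$ to $-\gamma I\preceq H\preceq\gamma I$, where $\gamma=\sup\norm H$. For the second, let $v$ be a unit eigenvector of $\Psi(H)$ with eigenvalue $\tau$. By convexity there is a $c\in\R$ with $\varphi(H)\succeq\varphi(\tau)I+c(H-\tau I)$. Hence $v^*\Psi(\varphi(H))v\ge\varphi(\tau)$. Now sum over an orthonormal basis of eigenvectors.
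\end{proof}

\begin{lemma}\label{lem:sub}
If $G$ is a passive network, $f$ is stable and $\varphi\in\Phi$, then
\[
\norm{f[G]}_{H_\infty}\le\norm f_{H_\infty}\qquad\text{and}\qquad J_\varphi(f[G])\le\beta J_\varphi(f).
\]
\end{lemma}

\begin{proof}
Suppose first that $B$ has full column rank. Apply Lemma~\ref{lem:jensen} with $\Psi(H)=\int H(\nu)\otimes W_\epsilon(\omega,\nu)\,d\nu$, and with $H(\nu)$ the dilation of $f(j\nu)$. By \eqref{eq:poisson} and \eqref{eq:dil}, we obtain $\norm{f[G](\epsilon+j\omega)}\le\norm f_{H_\infty}$ and
\[
\sum_i\varphi\big(\sigma_i(f[G](\epsilon+j\omega))\big)\le\int_\R\sum_i\varphi\big(\sigma_i(f(j\nu))\big)\tr W_\epsilon(\omega,\nu)\,d\nu .
\]
Integrate over $\omega$ using \eqref{eq:marg}, and let $\epsilon\to0$ using Fatou's lemma.

If $B=\mat{B_0&0}$, let $G_0$ be the network defined by $(A,B_0)$. Up to permutations, $f[G]$ is the direct sum of $f[G_0]$ and copies of $f(\infty)$. We have $\norm{f(\infty)}\le\norm f_{H_\infty}$, and if $J_\varphi(f)<\infty$, then $\varphi$ vanishes at the singular values of $f(\infty)$. Both bounds therefore persist.
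\end{proof}

\subsection{From Lossless Networks back to Integrators}

Most transfer functions are not of the form $f[G]$. The next lemma maps all stable ones back to the integrator, in a way that preserves stability, commutes with weighting, and increases none of our performance measures.

\begin{lemma}\label{lem:avg}
Let $G$ be a lossless network. There is a linear map $\E$, taking stable transfer functions of size $q_1m\times q_2m$ to stable transfer functions of size $q_1\times q_2$ for all $q_1,q_2$, with the following properties.
\begin{enumerate}[(a)]
\item $\E I=I$, and $\E(f_1[G]\,Q\,f_2[G])=f_1\,(\E Q)\,f_2$ for all stable $f_1,f_2$ of compatible sizes.
\item $\norm{\E Q}_{H_\infty}\le\norm Q_{H_\infty}$, and $\beta J_\varphi(\E Q)\le J_\varphi(Q)$ for all $\varphi\in\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\nu\in\R$, the matrix $A+j\nu BB\T$ is skew-Hermitian. Let $x_1,\dots,x_n$ be orthonormal eigenvectors, with eigenvalues $j\omega_1,\dots,j\omega_n$. Put $v_i=B\T x_i$ and $V_i=I\otimes v_i$, where the size of the identity is set by the context. All of these depend on $\nu$, and $\sum_i\norm{v_i}^2=\beta$. Define
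\begin{equation}\label{eq:E}
(\E Q)(j\nu)=\frac1\beta\sum_{i=1}^nV_i^*\,Q(j\omega_i)\,V_i .
\end{equation}
It follows at once that $\E I=I$ and $\norm{(\E Q)(j\nu)}\le\norm Q_{H_\infty}$.

Step 1: $\E Q$ is a stable transfer function. Each entry of $\E Q$ depends on one $m\times m$ block of $Q$, so let $Q(s)=D_Q+C_Q(sI-A_Q)^{-1}B_Q$ be $m\times m$, with $A_Q$ Hurwitz. If $\re\lambda\ge0$, then $A+\lambda BB\T$ has a positive semi-definite Hermitian part, because $A=-A\T$. It then shares no eigenvalue with $A_Q$. The Sylvester equation
\[
\Xi\,(A+\lambda BB\T)-A_Q\,\Xi=B_QB\T
\]
thus has a unique solution $\Xi(\lambda)$, which is real rational in $\lambda$ and has no poles in the closed right half plane. Direct substitution shows that
\[
\Xi(j\nu)=\sum_i(j\omega_iI-A_Q)^{-1}B_QB\T x_ix_i^* .
\]
Therefore \eqref{eq:E} is the value at $\lambda=j\nu$ of
\[
\beta^{-1}\tr\left(BD_QB\T+BC_Q\,\Xi(\lambda)\right).
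\]
This function does not depend on the choice of eigenvectors. It is bounded on the imaginary axis, so it is proper, and hence stable.

Step 2: property (a). Let $f=(a,b,c,d)$ with $a$ Hurwitz, and put $\mathbf A=I\otimes A+a\otimes BB\T$. Since $x_i$ is both a right and a left eigenvector of $A+j\nu BB\T$,
\begin{align*}
(j\omega_iI-\mathbf A)(I\otimes x_i)&=(j\nu I-a)\otimes Bv_i,\\
(I\otimes x_i^*)(j\omega_iI-\mathbf A)&=(j\nu I-a)\otimes v_i^*B\T .
\end{align*}
Both $j\nu I-a$ and $j\omega_iI-\mathbf A$ are invertible, the latter by Lemma~\ref{lem:stab}. Inserting these identities into \eqref{eq:subs} gives
\[
f[G](j\omega_i)\,V_i=V_i\,f(j\nu),\qquad V_i^*\,f[G](j\omega_i)=f(j\nu)\,V_i^* .
\]
Together with \eqref{eq:E}, this proves (a).

Step 3: the bound on $J_\varphi$. Let $\pi_\epsilon(\omega)=\epsilon/(\pi(\epsilon^2+\omega^2))$ be the Poisson kernel. Expanding $R$ in the basis $x_i$ shows that
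\[
W_\epsilon(\omega,\nu)=\sum_i\pi_\epsilon(\omega-\omega_i)\,v_iv_i^* .
\]
Fix $\nu$, and apply Lemma~\ref{lem:jensen} with
\[
\Psi(H)=\frac1\beta\sum_i\int_\R\pi_\epsilon(\omega-\omega_i)\,V_i^*H(\omega)V_i\,d\omega,
\]
and with $H(\omega)$ the dilation of $Q(j\omega)$. By Poisson's formula, $\Psi(H)$ is the dilation of $(\E Q_\epsilon)(j\nu)$, where $Q_\epsilon(s)=Q(s+\epsilon)$. Hence
\[
2\beta\sum_l\varphi\big(\sigma_l((\E Q_\epsilon)(j\nu))\big)\le\int_\R\tr\big(\varphi(H(\omega))\,(I\otimes W_\epsilon(\omega,\nu))\big)\,d\omega .
\]
The integrand is non-negative. Integrating over $\nu$, and using \eqref{eq:marg} and \eqref{eq:dil}, gives $\beta J_\varphi(\E Q_\epsilon)\le J_\varphi(Q)$. By \eqref{eq:E}, $\E Q_\epsilon\to\E Q$ pointwise on the imaginary axis as $\epsilon\to0$, and Fatou's lemma completes the proof.
\end{proof}

\section{Optimal and Nearly Optimal Control of RLCT Networks}\label{sec:control}

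We call a generalised process $p$ of the form
\begin{equation}\label{eq:template}
\begin{aligned}
\tfrac{d}{dt}\xi&=a\xi+b_1w+b_2u,\\
z&=c_1\xi+d_{11}w+d_{12}u,\\
y&=c_2\xi+d_{21}w,
\end{aligned}
\end{equation}
a \emph{template} if $(a,b_2)$ is stabilisable and $(c_2,a)$ is detectable. The dimensions are arbitrary, and no passivity or rank conditions are imposed. A \emph{criterion} $\crit$ assigns to a network $G$ and a stable closed loop transfer function $T$ one of the numbers
\[
\crit_G(T)=\norm{h_1[G]\,T\,h_2[G]}_{H_\infty}\qquad\text{or}\qquad\crit_G(T)=\frac1\beta J_\varphi\big(h_1[G]\,T\,h_2[G]\big),
\]
where the stable weights $h_1,h_2$ and the function $\varphi\in\Phi$ are fixed. Constant weights can be used to select and combine channels.

\begin{problem}\label{prob:1}
Fix a template $p$, any family of criteria $\crit^{(i)}$, and levels $\gamma_i\in[0,\infty]$. Given a passive network $G$, find a controller that stabilises $p[G]$ and for which the transfer function $T$ from $w$ to $z$ satisfies $\crit_G^{(i)}(T)\le\gamma_i$ for all $i$.
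\end{problem}

The template $\frac d{dt}\xi=u+w_1$, $z=(\xi,u)$, $y=\xi+w_2$ gives the problem solved in \cite[Theorem 4]{Pat22}.\footnote{As in the proof of that theorem, the first performance output is taken before the sensor noise is added. The version with the noisy output appears in \eqref{eq:cf}.}

\begin{problem}\label{prob:2}
Given a passive network $G$, consider
\[
\tfrac d{dt}x=Ax+B(u+w_1),\qquad z=\mat{B\T x\\u},\qquad y=B\T x+w_2 .
\]
Minimise, over stabilising $K$, the $H_2$ or the $H_\infty$ norm of the closed loop
\begin{equation}\label{eq:TK}
T_K=\mat{G&0\\0&0}-\mat{G\\I}K(I+GK)^{-1}\mat{G&I}.
\end{equation}
The two infima are denoted by $\gamma_2^\star$ and $\gamma_\infty^\star$.
\end{problem}

\subsection{Lossless Networks}

Our first theorem shows that the solvability of Problem~\ref{prob:1} is the same for all lossless networks.

\begin{theorem}\label{thm:1}
If $k$ solves Problem~\ref{prob:1} for the integrator, then $k[G]$ solves it for every passive network $G$. If $G$ is a lossless network, then the following statements are equivalent.
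\begin{enumerate}
\item Some controller solves Problem~\ref{prob:1} for $G$.
\item Some controller solves Problem~\ref{prob:1} for the integrator.
\item Some controller of the form $k[G]$ solves Problem~\ref{prob:1} for $G$.
\end{enumerate}
\end{theorem}

We discuss some consequences first, and collect the proofs at the end of the subsection.

\begin{remark}
Let $G$ be lossless. Since the levels are arbitrary, minimising one criterion subject to bounds on others gives the same value for $G$ as for the integrator, and an optimal $k$ gives an optimal $k[G]$. The design of $k$ does not involve $n$ or $m$, and $k[G]$ consists of one copy of the network for each state of $k$. We may also take the family of all criteria, with the levels attained by a given stabilising $K$. This shows that a single $k[G]$ matches or improves on $K$ in all of them.
\end{remark}

\begin{remark}
For the integrator, the optimal controllers in Problem~\ref{prob:2} are $1/(s+2)$ and $\sqrt2$. Theorem~\ref{thm:1} therefore deduces \cite[Theorem 4]{Pat22} from its one-state case. It also covers separate bounds on the four blocks of $T_K$, in any mixture of $H_2$ and $H_\infty$ norms. The set of achievable bounds depends on a lossless network only through $\beta$.
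\end{remark}

\begin{example}\label{ex:1}
The process $p[G]$ need not be lossless, or even passive. Change the state equation in the template for Problem~\ref{prob:2} to $\frac d{dt}\xi=-\alpha\xi+u+w_1$, with $\alpha\in\R$. The state matrix of $p[G]$ is then $A-\alpha BB\T$, which describes equal damping, of either sign, at every port. Both $H_2$ Riccati equations for the template have the stabilising solution $\kappa=\sqrt{1+\alpha^2}-\alpha$. The optimal controller is $\kappa^2/(s+\alpha+2\kappa)$, and its squared $H_2$ cost is $\kappa+\kappa^3$. For every lossless $G$, the controller
\[
\kappa^2G\big(I+(\alpha+2\kappa)G\big)^{-1}
\]
is therefore optimal for $p[G]$, with squared cost $\beta(\kappa+\kappa^3)$. Similarly, a chain of integrators is the template for a cascade of identical networks, in which sensing and actuation are not collocated.
\end{example}

Example~\ref{ex:1} could also be obtained from the Riccati equations of $p[G]$. The next application has two competing objectives. The normalised coprime factor robustness margin \cite{GM89} is the reciprocal of the $H_\infty$ norm of
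\begin{equation}\label{eq:cf}
\widetilde T_K=\mat{I\\-K}(I+GK)^{-1}\mat{G&I},
\end{equation}
which is the transfer function from $w$ to $(y,u)$ in Problem~\ref{prob:2}.

\begin{corollary}\label{cor:1}
Let $G$ be a lossless network, let $0<\psi\le\pi/2$, and put
\[
\mu=\exp\left(\frac2\pi\int_0^\psi\log\frac{\sin\psi}{\sin\theta}\,d\theta\right).
\]
Then the infimum of $\norm{T_K}_{H_2}^2$ over the stabilising $K$ with $\Vert\widetilde T_K\Vert_{H_\infty}\le\sqrt{1+\mu^2}$ equals
\begin{equation}\label{eq:front}
\frac{\beta\mu^2}\pi\left(\cot\psi+\frac\psi{\sin^2\psi}\right).
\end{equation}
If $\psi<\pi/2$, then no finite-dimensional controller attains the infimum.
\end{corollary}

\begin{remark}
As $\psi$ increases from $0$ to $\pi/2$, the level $\sqrt{1+\mu^2}$ increases from $\sqrt2$ to $\sqrt5$. At the upper end, \eqref{eq:front} equals the unconstrained optimum $2\beta$. At the lower end, it diverges like $4\beta/(\pi^2(\mu-1))$. Corollary~\ref{cor:1} therefore describes the whole trade-off curve.
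\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $k$ solve the problem for the integrator, with closed loop $t$. By the product rule for Kronecker products, the closed loop realisation of $p[G]$ and $k[G]$ is obtained by applying \eqref{eq:subs} to that of $p$ and $k$. Thus $k[G]$ is stabilising by Lemma~\ref{lem:stab}, and its closed loop is $t[G]$. Applying Lemma~\ref{lem:sub} to $h_1th_2$ gives $\crit_G(t[G])\le\crit_{1/s}(t)$ for every criterion. This proves the first claim, and with it \textit{(2)}~$\Rightarrow$~\textit{(3)}. The implication \textit{(3)}~$\Rightarrow$~\textit{(1)} is trivial.

\textit{(1)}~$\Rightarrow$~\textit{(2)}: Choose $f_0$ and $l_0$ so that $a+b_2f_0$ and $a+l_0c_2$ are Hurwitz. By the Youla parametrisation \cite[Chapter 12]{ZDG96}, the closed loops of $p$ under stabilising controllers are exactly the functions $t_{11}+t_{12}qt_{21}$ with $q$ stable, where
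\[
\mat{t_{11}&t_{12}\\t_{21}&0}=
\left[\begin{array}{cc|cc}
a+b_2f_0&-b_2f_0&b_1&b_2\\
0&a+l_0c_2&b_1+l_0d_{21}&0\\\hline
c_1+d_{12}f_0&-d_{12}f_0&d_{11}&d_{12}\\
0&c_2&d_{21}&0
\end{array}\right].
\]
By Lemma~\ref{lem:stab}, the gains $f_0\otimes B\T$ and $l_0\otimes B$ can be used in the same formula for $p[G]$, and they produce $t_{11}[G]$, $t_{12}[G]$ and $t_{21}[G]$. The closed loop of a controller as in \textit{(1)} is therefore
\[
T=t_{11}[G]+t_{12}[G]\,Q\,t_{21}[G]
\]
for some stable $Q$. By Lemma~\ref{lem:avg}, $\E Q$ is stable and $\E T=t_{11}+t_{12}(\E Q)t_{21}$. Hence $\E T$ is the closed loop of $p$ under some stabilising $k$. For all stable weights,
\[
h_1(\E T)h_2=\E\big(h_1[G]\,T\,h_2[G]\big),
\]
so Lemma~\ref{lem:avg}(b) gives $\crit_{1/s}(\E T)\le\crit_G(T)$ for every criterion. Thus $k$ solves the problem for the integrator.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
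Add $y$ to the performance outputs in the template for Problem~\ref{prob:2}. Then $\beta^{-1}\norm{T_K}_{H_2}^2$ and $\Vert\widetilde T_K\Vert_{H_\infty}$ are criteria. By Theorem~\ref{thm:1}, it suffices to prove both claims for $G=1/s$.

Step 1: reduction to an interpolation problem. Put $S=(1+Gk)^{-1}$ and $e=(G+k)S=(sk+1)/(s+k)$. Then $k=(se-1)/(s-e)$, and
\[
GS=\frac{s-e}{s^2-1},\quad S=\frac{s(s-e)}{s^2-1},\quad GkS=\frac{se-1}{s^2-1},\quad kS=\frac{s(se-1)}{s^2-1}.
\]
Hence the stabilising $k$ correspond exactly to the stable $e$ with $e(1)=1$. On the imaginary axis $\bar s=-s$, and these formulae give
\[
\Vert\widetilde T_k\Vert^2=1+\abs e^2,\qquad\norm{T_k}_F^2=\abs e^2+2\re(GkS).
\]
The $H_2$ cost is finite only if $e(\infty)=0$. In that case $GkS=O(\abs s^{-2})$, and \eqref{eq:semi} gives $\norm{T_k}_{H_2}=\norm e_{H_2}$. We must therefore minimise $\norm e_{H_2}^2$ over stable $e$ with $e(1)=1$ and $\norm e_{H_\infty}\le\mu$.

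Step 2: the lower bound. Let $\tau=1/(1+\omega^2)$, $c=\mu^2/\sin^2\psi$, and $\rho_\psi=\min\{\mu^2,c\tau\}$. The substitution $\omega=\cot\theta$ shows that
\[
\avg{\tau\log\rho_\psi}=0,\qquad\avg{\rho_\psi}=\frac{\mu^2}\pi\left(\cot\psi+\frac\psi{\sin^2\psi}\right),
\]
where the first identity is the definition of $\mu$. On $(0,\mu^2]$, the function $r\mapsto r-c\tau\log r$ has the unique minimiser $\rho_\psi$. Moreover, the Poisson--Jensen inequality gives $\langle\tau\log\abs e^2\rangle\ge\log\abs{e(1)}=0$. Hence every feasible $e$ satisfies
\[
\langle\abs e^2\rangle\ge\langle\abs e^2-c\tau\log\abs e^2\rangle\ge\avg{\rho_\psi-c\tau\log\rho_\psi}=\avg{\rho_\psi}.
\]
Equality requires $\abs e^2=\rho_\psi$. For $\psi<\pi/2$ this is impossible with rational $e$, since $\rho_\psi$ is constant on an interval without being constant.

Step 3: the upper bound. Fix $0<\psi'<\psi$. As $\mu$ is strictly increasing in $\psi$, we have $\sup\rho_{\psi'}<\mu^2$. The ratio $\rho_{\psi'}/\tau$ is a positive continuous function of $\tau\in[0,1]$, so it is a uniform limit of polynomials in $\tau$ that are positive on $[0,1]$. Take their stable, minimum phase spectral factors, and divide by $s+1$. This gives stable $e_i$, without zeros in the closed right half plane, such that $\abs{e_i}^2/\rho_{\psi'}\to1$ uniformly on the imaginary axis. For these functions $\log\abs{e_i(1)}=\langle\tau\log\abs{e_i}^2\rangle\to0$. Thus $e_i/e_i(1)$ is feasible for large $i$, and its cost tends to $\avg{\rho_{\psi'}}$. Finally let $\psi'\to\psi$.
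\end{proof}

\subsection{Networks with Resistors}

For lossy networks, Theorem~\ref{thm:1} guarantees a level of performance, but does not compare it with the best possible. We now make this comparison for Problem~\ref{prob:2}. Define
\[
N=G(I+G)^{-1}=B\T(sI-A+BB\T)^{-1}B,\qquad\ell=1-\frac2\beta\norm N_{H_2}^2 .
\]
To interpret $\ell$, load every port with a unit resistor, and apply a unit impulse to each port in turn, starting from rest. The total energy injected is $\beta/2$, and the loads absorb $\norm N_{H_2}^2$. Thus $\ell$ is the fraction that is dissipated inside the network. We will see that $0\le\ell<1$, and that $\ell=0$ precisely when $G+G^*=0$ on the imaginary axis.

\begin{theorem}\label{thm:2}
For every passive network $G$, the controller $K_2=G(I+2G)^{-1}$ is stabilising in Problem~\ref{prob:2}, and
\begin{equation}\label{eq:h2bound}
\norm{T_{K_2}}_{H_2}\le\left(\frac2{1+(1-3\ell)_+^2}\right)^{\frac12}\gamma_2^\star\le\sqrt2\,\gamma_2^\star .
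\end{equation}
It is optimal if and only if $\ell=0$. The constant $\sqrt2$ cannot be reduced, even for networks with one resistor and one capacitor.
\end{theorem}

\begin{theorem}\label{thm:3}
Let $G$ be a passive network. Put $K_\infty=0$ if $\sup_\omega\norm{G(j\omega)}\le\sqrt2$, and $K_\infty=\sqrt2I$ otherwise. Then $K_\infty$ is stabilising in Problem~\ref{prob:2}, and
\[
\norm{T_{K_\infty}}_{H_\infty}\le\sqrt3\,\gamma_\infty^\star .
\]
For every $c<\sqrt3$, there is a one-port RLC network satisfying \eqref{eq:net} for which every stabilising static gain $k$ has $\norm{T_k}_{H_\infty}>c\,\gamma_\infty^\star$.
\end{theorem}

\begin{remark}
The controller $K_2$ has the realisation $(A-2BB\T,B,B\T,0)$. It is still a copy of the network, now including its resistors, with a resistive load on each port. The distributed implementation in \cite[Example 2]{Pat22} therefore comes with a guarantee for arbitrary, non-uniform damping, provided that the model has no direct term.
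\end{remark}

\begin{remark}
The equivalence in Theorem~\ref{thm:1} fails for every network with $\ell>0$. Indeed, Theorems~\ref{thm:1} and~\ref{thm:2} then give $(\gamma_2^\star)^2<\norm{T_{K_2}}_{H_2}^2\le2\beta$, whereas the least squared cost for the integrator is $2$.
\end{remark}

The proof of Theorem~\ref{thm:2} rests on the following matrix inequality.

\begin{lemma}\label{lem:matrix}
Let $M$ be a complex square matrix with $\Delta=\frac12(M+M^*)-M^*M\succeq0$. Then $\Delta\preceq\frac14I$, and
\[
\log\det(I-2\Delta)+\re\tr(2M+M^2)\ge\norm M_F^2+2\norm{M^2}_F^2 .
\]
\end{lemma}

\begin{proof}
Put $P=M^*M$, so that the Hermitian part of $M$ is $P+\Delta$. Then
\[
\re\tr M=\tr(P+\Delta),\qquad\re\tr(M^2)=2\tr\big((P+\Delta)^2\big)-\tr P .
\]
By the Cauchy--Schwarz inequality, $\norm{M^2}_F^2=\tr(M^*M\,MM^*)\le\tr(P^2)$. The left side of the claimed inequality thus exceeds the right side by at least
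\begin{equation}\label{eq:gap}
\log\det(I-2\Delta)+\tr\left(2\Delta+2\Delta^2+4P\Delta\right).
\end{equation}
Let $v$ be a unit eigenvector of $\Delta$ with eigenvalue $\delta$, and put $r=\norm{Mv}^2$. Then $r+\delta=\re(v^*Mv)\le\sqrt r$. This gives $\delta\le\frac14$, and on squaring, $r\ge\delta^2/(1-2\delta)$. Consequently
\[
-\log(1-2\delta)-2\delta-2\delta^2=\sum_{i\ge3}\frac{(2\delta)^i}i\le\frac{8\delta^3}{3(1-2\delta)}\le4r\delta .
\]
Summing over an orthonormal basis of eigenvectors shows that \eqref{eq:gap} is non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Step 1: the two costs. We have $K_2=k[G]$ with $k=1/(s+2)$, and $N=f[G]$ with $f=1/(s+1)$. As in the proof of Theorem~\ref{thm:1}, $K_2$ is stabilising, and its closed loop is found by substitution:
\begin{equation}\label{eq:J0}
T_{K_2}=\mat{N+N^2&-N^2\\-N^2&N^2-N},\qquad J:=\norm{T_{K_2}}_{H_2}^2=2\norm N_{H_2}^2+4\norm{N^2}_{H_2}^2 .
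\end{equation}
By \eqref{eq:net}, $(A,B)$ is stabilisable and $(B\T,A)$ is detectable. Let $X,Y\succeq0$ be the stabilising solutions of
\[
A\T X+XA-XBB\T X+BB\T=0,\qquad AY+YA\T-YBB\T Y+BB\T=0 .
\]
By \cite[Theorem 1]{DGKF89}, the unique optimal controller and its cost are
\begin{equation}\label{eq:lqg}
\begin{aligned}
K^\star(s)&=B\T X(sI-A+BB\T X+YBB\T)^{-1}YB,\\
(\gamma_2^\star)^2&=\tr(B\T XB)+\tr(B\T XYXB).
\end{aligned}
\end{equation}
The number $x_0\T Xx_0$ is the least value of $\int_0^\infty(\Vert B\T x\Vert^2+\norm u^2)\,dt$ under stabilising state feedback, starting from $x_0$. The feedback $u=-B\T x$ gives $\frac d{dt}\norm x^2\le-2\Vert B\T x\Vert^2$, and so costs at most $\norm{x_0}^2$. Hence $X\preceq I$. Replacing $A$ with $A\T$ gives $Y\preceq I$.

Step 2: an integral formula. Put $\chi=\tr(B\T XB)/\beta$ and $L=(I+G)^{-1}=I-N$. On the imaginary axis, let $\Delta=\frac12(N+N^*)-N^*N$. Away from the eigenvalues of $A$,
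\begin{equation}\label{eq:Delta}
2\Delta=L^*(G+G^*)L\succeq0,\qquad I-2\Delta=L^*(I+G^*G)L .
\end{equation}
By \eqref{eq:semi},
\begin{equation}\label{eq:means}
\avg{\re\tr N}=\beta/2,\qquad\avg{\re\tr(N^2)}=0,\qquad\avg{\tr\Delta}=\beta\ell/2 .
\end{equation}
Since $N\neq0$, these relations justify the claims made about $\ell$ above. Kalman's return difference identity states that $I+G^*G=F^*F$ on the imaginary axis, where $F(s)=I+B\T X(sI-A)^{-1}B$. Hence $\det(I-2\Delta)=\abs{\det(FL)}^2$, and
\[
\det(FL)=\frac{\det(sI-A+BB\T X)}{\det(sI-A+BB\T)}=1+\frac{\beta(\chi-1)}s+O(\abs s^{-2}).
\]
Both polynomials are Hurwitz, so \eqref{eq:semi} applies to $\log\det(FL)$. This yields the Bode-type integral (cf.\ \cite{AM85})
\begin{equation}\label{eq:bode}
\beta\chi=\beta+\avg{\log\det(I-2\Delta)}.
\end{equation}
By \eqref{eq:Delta}, $\det(I-2\Delta)$ is unchanged when $G$ is transposed. Applying \eqref{eq:bode} to $(A\T,B)$ therefore shows that $\tr(B\T YB)=\beta\chi$ as well.

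Step 3: two bounds on $\chi$. Apply Lemma~\ref{lem:matrix} with $M=N(j\omega)$, and integrate. By \eqref{eq:J0}, \eqref{eq:means} and \eqref{eq:bode},
\begin{equation}\label{eq:chi1}
\beta\chi\ge J/2>0 .
\end{equation}
By concavity, $\log(1-2\delta)\ge-4\delta\log2$ for $0\le\delta\le\frac14$. Thus \eqref{eq:means} and \eqref{eq:bode} also give
\begin{equation}\label{eq:chi2}
2\chi-1\ge1-4\ell\log2\ge1-3\ell .
\end{equation}

Step 4: the second term of the optimal cost. Use the inner product $(U,V)=\tr(U\T V)/\beta$ on $\R^{n\times m}$, in which $B$ is a unit vector. The matrices $XB-\chi B$ and $YB-\chi B$ are orthogonal to $B$. Their squared lengths are at most $\chi-\chi^2$, because $X^2\preceq X$ and $Y^2\preceq Y$. It follows that
\begin{equation}\label{eq:angle}
\chi(2\chi-1)\le(XB,YB)\le\chi .
\end{equation}
The Cauchy--Schwarz inequality gives $(XB,YB)^2\le(XB,YXB)\,\chi$. Therefore $\tr(B\T XYXB)\ge\beta\chi(2\chi-1)_+^2$. With \eqref{eq:lqg}, \eqref{eq:chi1} and \eqref{eq:chi2}, we conclude that
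\[
(\gamma_2^\star)^2\ge\beta\chi\left(1+(2\chi-1)_+^2\right)\ge\frac J2\left(1+(1-3\ell)_+^2\right),
\]
which is \eqref{eq:h2bound}.

Step 5: optimality and sharpness. If $\ell=0$, then $K_2$ is optimal by \eqref{eq:h2bound}. Conversely, if $K_2$ is optimal, then $K_2=K^\star$. Comparing the coefficients of $1/s$ at infinity gives $B\T XYB=B\T B$, so $\chi\ge1$ by \eqref{eq:angle}. Then \eqref{eq:bode} forces $\Delta=0$, and so $\ell=0$. Finally, take $G=1/(s+\alpha)$ with $\alpha>0$, and let $\kappa$ be as in Example~\ref{ex:1}. Then
\[
\frac J{(\gamma_2^\star)^2}=\frac{(1+\alpha)^{-1}+(1+\alpha)^{-3}}{\kappa+\kappa^3}\longrightarrow2\qquad\text{as }\alpha\to\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
For a one-port with a static gain $k\in\R$, the value of \eqref{eq:TK} at a frequency where $G=g$ is
\[
M(g,k)=\frac1{1+kg}\mat{g&-kg\\-kg&-k}.
\]
For $g=j\eta$ with $\eta\in\R$, a direct calculation gives
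\[
\abs{\det M}^2=\frac{k^2\eta^2}{1+k^2\eta^2}<1,\qquad\det(2I-M^*M)=\frac{(2-k^2)(2-\eta^2)}{1+k^2\eta^2}.
\]
The smaller singular value is therefore less than $1$, and
\begin{equation}\label{eq:root2}
\norm{M(j\eta,k)}=\sqrt2\qquad\text{whenever }k^2=2\text{ or }\eta^2=2 .
\end{equation}

Step 1: the bound. Let $\Gamma=\sup_\omega\norm{G(j\omega)}\in(0,\infty]$. At all but finitely many frequencies, \eqref{eq:TK} maps $(v,-Gv)$ to $(Gv,0)$, whatever the controller. Hence
\[
\gamma_\infty^\star\ge(1+\Gamma^{-2})^{-\frac12}.
\]
If $\Gamma\le\sqrt2$, then $G$ is stable, and $A$ is Hurwitz because the realisation is stabilisable and detectable. Thus $K=0$ is stabilising, and it achieves $\Gamma\le\sqrt3\,\gamma_\infty^\star$. If $\Gamma>\sqrt2$, then $\gamma_\infty^\star\ge\sqrt{2/3}$. By \eqref{eq:root2}, the gain $\sqrt2$ achieves the norm $\sqrt2$ on the integrator. By Theorem~\ref{thm:1}, $\sqrt2I$ then stabilises $G$ and achieves a norm of at most $\sqrt2\le\sqrt3\,\gamma_\infty^\star$.

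Step 2: a family of networks. For $\sigma>0$, consider
\[
Z_\sigma(s)=\int_0^1\frac{s+\sigma}{(s+\sigma)^2+\tau^2}\,d\tau=\frac12\int_{-1}^1\frac{d\tau}{s+\sigma-j\tau}.
\]
On the closed right half plane $0\le\re Z_\sigma\le\pi/2$, whereas $\abs{\im Z_\sigma(j)}=\frac14\log(1+4/\sigma^2)$ is unbounded as $\sigma\to0$. For fixed $\sigma$, the first integrand is Lipschitz in $\tau$, uniformly on the closed right half plane, so its Riemann sums converge uniformly there. Each term of such a sum, with $\tau>0$, is the impedance of a capacitor, a resistor and a series RL branch in parallel. It has a realisation \eqref{eq:net} with state matrix $\left[\begin{smallmatrix}-\sigma&-\tau\\\tau&-\sigma\end{smallmatrix}\right]$. Connect these circuits in series and rescale. For every $\epsilon\in(0,\frac12)$, this gives a one-port RLC network with $A$ Hurwitz, such that
\[
\norm G_{H_\infty}=\sqrt2,\qquad0\le\re G(s)\le\epsilon\quad\text{for }\re s\ge0 .
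\]

Step 3: sharpness. For such a network, the dynamic controller $K=-G$ is stabilising, since $G$ is stable and $1-G^2$ has no zeros in the closed right half plane. Its closed loop is
\[
T_K=\frac G{1-G^2}\mat{1&G\\G&1},
\]
which has singular values $\abs{G/(1\pm G)}$. Since $\abs{1\pm G}^2\ge1-2\epsilon+\abs G^2$, we obtain $(\gamma_\infty^\star)^2\le2/(3-2\epsilon)$.

Now let $k$ be a stabilising static gain. Evaluating at infinity gives $\norm{T_k}_{H_\infty}\ge\abs k$, so only $\abs k\le\sqrt2$ can achieve a norm below $\sqrt2$. There is a frequency at which $g=G(j\omega)$ has $\abs g=\sqrt2$ and $\im g>0$, and $g\to j\sqrt2$ as $\epsilon\to0$. By continuity and \eqref{eq:root2}, $\norm{M(g,k)}\to\sqrt2$ uniformly for $\abs k\le\sqrt2$. Hence $\norm{T_k}_{H_\infty}/\gamma_\infty^\star\ge\sqrt3-o(1)$ as $\epsilon\to0$, uniformly in $k$.
\end{proof}

\section{Conclusions}

For networks without a direct term, we have extended \cite[Theorem 4]{Pat22} in two ways.
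\begin{enumerate}
\item When the process and the weights are built from copies of one lossless network, nothing is lost by building the controller from copies of it too. This holds for any family of the criteria considered here, and the design can be carried out with integrators in place of the network.
\item For arbitrary passive networks in Problem~\ref{prob:2}, a resistively loaded copy of the network is within a factor $\sqrt2$ of optimal in $H_2$, and a decentralised static gain is within a factor $\sqrt3$ of optimal in $H_\infty$.
\end{enumerate}
The first result does not cover arbitrary frequency weights, or weights that differ between the ports. In the second, no static gain improves on the constant $\sqrt3$, but we have not determined whether other loads and gains in the $H_2$ controller improve on $\sqrt2$.

\end{document}
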